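# Gaussian couplings of quantile sample moments: The role of sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Franguridi, Gafarov, and Wüthrich (2020) approximate the sample moments of instrumental variable quantile regression (IVQR) by a Hölder continuous process at the Komlós–Major–Tusnády (KMT) rate, assuming that the regressors take few values. We determine how far this sparsity assumption can be relaxed when the approximating process must be Gaussian. We consider a fixed number of bounded regressors and instruments, both including a constant, and a bounded conditional density that is positive and Lipschitz at the quantile. On a compact neighborhood of the true parameter, the best polynomial coupling rate has exponent $1/(2+2D)$, where $D$ is the upper quantization dimension of the regressors. This holds for every distribution of the regressors, and the distribution of the instruments does not affect the exponent. The result follows from finite sample bounds in terms of an effective number of support points. For doubling designs with discrete excluded instruments, the bounds on the integrated error agree up to constants. The lower bounds apply to every approximating process with a symmetric law. If only Hölder continuity is required, sparsity can be dropped.

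**JEL Classification:** C21, C26.

**Keywords:** KMT coupling, strong approximation, lower bound, quantization dimension, weighted empirical process, instrumental variable quantile regression.

## 1 Introduction

The sample moments of the IVQR model (Chernozhukov and Hansen, 2005) are step functions of the parameter. To study higher order properties of estimators, it is convenient to replace them by a continuous process. Franguridi, Gafarov, and Wüthrich (2020, henceforth FGW) do so by extending the coupling of Komlós et al. (1975) to randomly weighted empirical distribution functions.

FGW assume *sparsity*: in a model with an intercept, the regressors take $s\ll n$ values. The normalized moment process then splits into $s$ univariate processes, and the approximation error is $O_p(s\log n/\sqrt n)$ (their Theorem 1 and Lemma B.3). Their approximating process is a weighted sum of Brownian bridges whose joint law is left unspecified.

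Two improvements suggest themselves. One is to allow general regressors. The other is to make the approximating process Gaussian, as it is in the KMT theorem. We show that either can be achieved, the second with additional logarithmic factors, but that they cannot be achieved together. We also quantify the trade-off for every design.

Throughout, the number of regressors is fixed, the model has an intercept, and the regressors, instruments, and conditional density are bounded. The lower bounds also require a constant instrument and a density that is positive and Lipschitz at the quantile. The parameter ranges over a cube of radius $\rho$ around its true value. The results are expressed through the *effective sparsity* $\Lambda=\Lambda(n\rho)$, a count of the regions of the regressor space that the sample can tell apart.

**Lower bounds.** Theorem 1 shows that, for $\rho$ below a constant, every process with a symmetric law differs from the normalized moment process by nearly $\sqrt{\Lambda/n}$ with probability bounded away from zero. As in FGW, "nearly" allows an arbitrarily small power of the sample size. For doubling designs, the bound holds in expectation without this loss. The theorem covers centered Gaussian processes with any covariance, and multiplier bootstrap processes with symmetric multipliers.

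The closest earlier result is that of Beck (1985). For the uniform distribution on $[0,1]^d$, he proved lower bounds of order $n^{-1/(2d)}$ for balls and $n^{-1/2}(\log n)^{(d-1)/2}$ for boxes. Like Beck, we use the $L^2$ method of discrepancy theory (Roth, 1954; see Alexander, 1990, for half-spaces). The new features are that the design is arbitrary and may be singular, that only hyperplanes close to the true one are available, and that the bound adapts to the design.

**Upper bounds.** Theorem 2 constructs a Gaussian coupling with uniform error of order $(\log n)^7\sqrt{\Lambda/n}$ for arbitrary bounded instruments. Theorem 3 treats classical quantile regression (QR) and discrete excluded instruments. There the root mean squared error is of order $\sqrt{\Lambda/n}$, with no logarithm. For doubling designs this matches Theorem 1 up to a constant.

For regular $d$-dimensional distributions and classes of sets with regular boundaries, the rate $n^{-1/(2d)}$ is known up to logarithms (Massart, 1989; Rio, 1994; Koltchinskii, 1994). Cattaneo and Yu (2025) give recent refinements. Theorem 3 runs Rio's dyadic scheme on a partition adapted to the design.

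Theorem 2 needs a different argument, because partitioning continuous instruments would add their dimension to $d$. Multivariate KMT theorems (see Zaitsev, 2013) impose regularity on the covariance matrices of the summands. This can fail here, since the instruments may be nearly collinear given the outcome and the regressors. Lemma B.2 couples vector-weighted Poisson processes at a polylogarithmic rate with no condition on their covariances.

**Optimal rates.** For a fixed distribution and fixed $\rho$, the optimal exponent is $1/(2+2D)$, where $D$ is the upper quantization dimension of the regressors (Corollary 1). Thus the KMT rate is nearly attainable if and only if the regressors can be rounded to $s$ values with a mean error that decays faster than every power of $s$. For QR with regressors on a grid of $s$ points, Corollary 2 gives the exact order of the integrated error jointly in $s$ and $n$.

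**Outline.** Section 2 presents the setup and defines effective sparsity. Section 3 states the results. Section 4 discusses their implications and limits. The main proofs are in the Appendix.

## 2 Setup and background

### 2.1 The IVQR sample moments

We observe i.i.d. copies $(Y_i,W_i,Z_i)$, $i=1,\dots,n$, of an outcome, $k\ge2$ regressors, and $k$ instruments, with $n\ge 3$. The parameter $\theta_0$ solves $\mathbb E(1\{Y\le W'\theta\}-\tau)Z=0$. Let $\varepsilon\triangleq Y-W'\theta_0$. The random part of the increments of the sample moments is $B_n/\sqrt n$, where

$$
B_n(\theta)\triangleq\sqrt n\,(\mathbb E_n-\mathbb E)\,Z\big(1\{Y\le W'\theta\}-1\{Y\le W'\theta_0\}\big).\tag{1}
$$

This is the process in equation (26) of FGW.

**Assumption 1 (Regressors and instruments).** $W=(1,X')'$ with $X\in[0,1)^{k-1}$, and $\|Z\|\le m$.

**Assumption 2 (Conditional density).** $\varepsilon$ has a conditional density $f(\cdot\mid X)\le\bar f$.

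Any bounded regressors can be rescaled to the unit cube. The next assumption is used only for lower bounds.

**Assumption 3 (Non-degeneracy).** The first instrument equals one. Almost surely, $f(0\mid X)\ge\underline f>0$ and $|f(u\mid X)-f(0\mid X)|\le\bar f|u|$ for all $u$.

Let $\mathbb B$ be the continuous centered Gaussian process with the covariance of $B_n$. A *coupling* is a joint construction of the sample and the approximating process. If the law of that process does not depend on $n$ and the uniform error is $o_p(1)$, the central limit theorem forces it to have the finite-dimensional distributions of $\mathbb B$.

For $1/n\le\rho\le1$, put $\Theta_\rho\triangleq\theta_0+[-\rho,\rho]^k$ and $N\triangleq n\rho$. For a function $H$ on $\Theta_\rho$, let $\|H\|_{2,\rho}$ be its root mean square under the uniform distribution, and let $\|H\|_{\infty,\rho}$ be its supremum norm. A process $\mathbb Z$ is *symmetric* if it is a random element of $L^2(\Theta_\rho;\mathbb R^k)$ with the same law as $-\mathbb Z$.

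Positive constants $c$, $C$, and $\rho_0$ depend only on $k$ and on the constants in the hypotheses of each statement. In particular, the design may change with $n$.

### 2.2 Effective sparsity

Let $Q\subset[0,1)^{k-1}$ be a half-open dyadic cube with side $\ell(Q)$. Define

$$
\mu(Q)\triangleq N\,\ell(Q)\,P(X\in Q),\qquad \Lambda(N)\triangleq\#\{Q:\mu(Q)\ge1\}.\tag{2}
$$

We call $Q$ *resolved* if $\mu(Q)\ge1$. As $X$ ranges over $Q$, the index $W'(\theta-\theta_0)$ varies by about $\rho\ell(Q)$. About $\mu(Q)$ observations have regressors in $Q$ and residuals in a band of this width. An unresolved cube therefore behaves like a single support point.

Define the quantization error and the upper quantization dimension (Graf and Luschgy, 2000) by

$$
q_s\triangleq\inf_{x_1,\dots,x_s}\mathbb E\min_{i\le s}\|X-x_i\|_\infty,\qquad D\triangleq\limsup_{s\to\infty}\frac{\log s}{\log(1/q_s)}\in[0,k-1].
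$$

Sparsity in the sense of FGW gives $q_s=0$, in which case $D=0$.

**Lemma 1.** *Let $s^*(N)\triangleq\min_{s\ge1}(s+Nq_s)$. For $N\ge1$,*

$$
c\,s^*(N)\le\Lambda(N)\le C\,s^*(N)\log(2N).
$$

*For a fixed design, $\limsup_{N\to\infty}\log\Lambda(N)/\log N=D/(1+D)$.*

*Proof.* The unit cube is resolved, parents of resolved cubes are resolved, and resolved cubes have side at least $1/N$. Hence the family $\mathcal Q$ of maximal unresolved cubes partitions the unit cube, and

$$
\sum_{Q\in\mathcal Q}\mu(Q)\le\#\mathcal Q\le2^{k-1}\Lambda(N).\tag{3}
$$

Choosing one point in each $Q\in\mathcal Q$ gives the first inequality.

For the second, fix $s$ points and a side length. At most $3^{k-1}s$ cubes of that side contain one of the points or are adjacent to a cube that does. Every other resolved cube of that side contributes at least $1/N$ to the mean distance from $X$ to the points. So each of the at most $1+\log_2N$ levels has at most $3^{k-1}s+Nq_s$ resolved cubes.

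If $D'>D$, then $q_s\le s^{-1/D'}$ for large $s$, so $s^*(N)=O(N^{D'/(1+D')})$. Conversely, suppose $s^*(N)\le N^\alpha$ for all large $N$, where $0<\alpha<1$. Taking $N=s^{1/\alpha}$ gives $q_s\le s^{-(1-\alpha)/\alpha}$ for large $s$, so $D\le\alpha/(1-\alpha)$. ∎

A design is *doubling* with constant $A$ if

$$
P(\|X-x\|_\infty\le2r)\le A\,P(\|X-x\|_\infty\le r)
$$

for all $r>0$ and all $x$ in the support of $X$.

**Example 1 (Mixed regressors).** Suppose $d\ge1$ regressors are continuous and the others take finitely many values. Suppose the continuous ones have a conditional density, given the others, that is bounded above and away from zero on $[0,1)^d$. Then the design is doubling, $\Lambda(N)\asymp N^{d/(d+1)}$, and $D=d$.

**Example 2 (Grid).** Let $X$ be uniform on $\{0,1/r,\dots,(r-1)/r\}^{k-1}$, where $r$ is a power of two, so that $s=r^{k-1}$. The doubling constant is bounded in $r$. Cubes of side $2^{-j}\ge1/r$ are resolved when $2^{jk}\le N$. At each finer level, $s$ cubes are resolved when $2^j\le N/s$. Therefore

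$$
\Lambda(N)\asymp
\begin{cases}
s\log\big(2N/s^{k/(k-1)}\big),& s\le N^{1-1/k},\\
N^{1-1/k},& s>N^{1-1/k}.
\end{cases}\tag{4}
$$

## 3 Coupling of IVQR sample moments

### 3.1 Lower bounds

**Theorem 1.** *Suppose that Assumptions 1–3 hold.*

*(i) For every $\gamma>0$ there are $c,\rho_0>0$ such that, for $1/n\le\rho\le\rho_0$ and every coupling with a symmetric process $\mathbb Z$,*

$$
P\left(\|B_n-\mathbb Z\|_{2,\rho}\ge cN^{-\gamma}\sqrt{\Lambda(N)/n}\right)\ge c.
$$

*(ii) If the design is doubling with constant $A$, there are $c,\rho_0>0$ such that, for $1/n\le\rho\le\rho_0$ and every coupling with a symmetric process $\mathbb Z$,*

$$
\mathbb E\|B_n-\mathbb Z\|_{2,\rho}\ge c\sqrt{\Lambda(N)/n}.
$$

*Proof.* See Appendix A. ∎

The proof averages $B_n$ against test functions that isolate the observations near a small box in the space of $(X,\varepsilon)$. Each average is skewed, so no symmetric variable can be close to it. The test functions are almost orthogonal, so the squared errors add up.

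### 3.2 Upper bounds

**Theorem 2.** *Suppose that Assumptions 1–2 hold and $1/n\le\rho\le1$. There is a coupling such that*

$$
\mathbb E\|B_n-\mathbb B\|_{\infty,\rho}\le C(\log n)^7\sqrt{\Lambda(N)/n}.
$$

*Proof.* See Appendix B.2. ∎

The logarithmic factor can be reduced under the next assumption. It holds for QR, and for IVQR with excluded instruments that take finitely many values.

**Assumption 4 (Discrete excluded instruments).** $Z=\zeta(X,V)$, where $V$ takes at most $m$ values and each $\zeta(\cdot,v)$ is $m$-Lipschitz.

**Theorem 3.** *Suppose that Assumptions 1, 2, and 4 hold and $1/n\le\rho\le1$. There is a coupling such that*

$$
\sup_{\theta\in\Theta_\rho}\mathbb E\|B_n(\theta)-\mathbb B(\theta)\|^2\le \frac{C\Lambda(N)}n,
$$

$$
\mathbb E\|B_n-\mathbb B\|_{\infty,\rho}\le C\,\frac{\sqrt{\Lambda(N)\log n}+(\log n)^{3/2}}{\sqrt n}.
$$

*Proof.* See Appendix B.3. ∎

### 3.3 Optimal rates

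**Corollary 1.** *Fix a distribution satisfying Assumptions 1–3. Consider either of the following cases:*

*(i) $\rho\in(0,1]$ is fixed and $\kappa=\dfrac1{2+2D}$;*

*(ii) $\rho=n^{-1/2}$ and $\kappa=\dfrac14+\dfrac1{4+4D}$.*

*For every $\gamma>0$ there are couplings with $\|B_n-\mathbb B\|_{\infty,\rho}=O_p(n^{-\kappa+\gamma})$. No sequence of symmetric processes satisfies $\|B_n-\mathbb Z_n\|_{\infty,\rho}=O_p(n^{-\kappa-\gamma})$.*

*Proof.* Combine Lemma 1 with Theorems 1(i) and 2. In case (i), apply Theorem 1 on the cube of radius $\min(\rho,\rho_0)$. Since $\Lambda$ is nondecreasing, the upper limit in Lemma 1 is unchanged along the resulting sequences of values of $N$. ∎

**Corollary 2.** *Suppose that Assumptions 1–4 hold and the design is doubling. For $1/n\le\rho\le\rho_0$,*

$$
\inf_{\text{couplings}}\mathbb E\|B_n-\mathbb B\|_{2,\rho}\asymp\sqrt{\Lambda(N)/n}.
$$

*For the grid of Example 2, this holds uniformly in $s$, with $\Lambda$ given by (4).*

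*Proof.* Combine Theorem 1(ii) with the first bound of Theorem 3. ∎

For the grid, the error thus grows like $\sqrt s$, up to a logarithm, until $s$ reaches $N^{1-1/k}$. Beyond that point the regressors behave as if they were continuous.

### 3.4 Hölder continuity without Gaussianity

Theorem 1 does not apply if the approximating process may be skewed. In that case standard maximal inequalities show that sparsity is unnecessary.

**Proposition 1.** *Under Assumptions 1–2, there is a mean zero process $\mathbb Z_n$ on $\Theta_1$ such that*

$$
\mathbb E\|B_n-\mathbb Z_n\|_{\infty,1}\le\frac{C\log n}{\sqrt n},\qquad
\mathbb E\sup_{0<\|\theta-\theta'\|\le1}\frac{\|\mathbb Z_n(\theta)-\mathbb Z_n(\theta')\|}{\varpi(\|\theta-\theta'\|)}\le C,
$$

*where $\varpi(r)\triangleq\sqrt{r(1+\log(1/r))}$.*

*Proof.* See Appendix C. ∎

FGW ask whether the exponent $1/2-\gamma$ in their expected modulus of continuity can be replaced by $1/2$ up to a logarithm. For the moment process on a compact set, Proposition 1 provides an approximation with this property.

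## 4 Implications for small sample theory

Higher order expansions evaluate $B_n/\sqrt n$ in a $1/\sqrt n$-neighborhood of $\theta_0$. By Corollary 1(ii), the best uniform Gaussian approximation of this term has error exponent

$$
\frac34+\frac1{4+4D}.
$$

The error is always smaller than the Bahadur–Kiefer term, which is of order $n^{-3/4}$. It is nearly of the order $1/n$ of the bias only when $D=0$. With one continuous regressor, as in Example 1, the exponent is $7/8$. Arguments that need only a modulus of continuity are unaffected, by Proposition 1.

Our bounds concern the moment process as a whole. A particular functional of it can admit a more accurate normal approximation, as Portnoy (2012) shows for the QR estimator. We do not determine the optimal logarithmic factors in the supremum norm. We also leave open whether the factor $N^{-\gamma}$ can be removed for designs that are not doubling.

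## Appendix

Write $\Lambda=\Lambda(N)$, $L=\log n$, and $e=\varepsilon/\rho$. For $\vartheta=(a,b)\in[-1,1]\times[-1,1]^{k-1}$, let

$$
h_\vartheta\triangleq Z\big(1\{e\le a+X'b\}-1\{e\le0\}\big),\qquad
S(\vartheta)\triangleq n(\mathbb E_n-\mathbb E)h_\vartheta=\sqrt n\,B_n(\theta_0+\rho\vartheta).
$$

## A Lower bounds, proofs

### A.1 Auxiliary lemmas

Fix an integer $M\ge k$. Let $\beta$ be a smooth even density supported in $[-1/8,1/8]$. Let $\chi_0$ be a smooth even density on $\mathbb R^{k-1}$ supported in $\{\|b\|_1\le1/8\}$. Put

$$
p\triangleq(-1)^M(\beta*\beta)^{(2M)},\qquad \chi\triangleq\chi_0*\chi_0 .
$$

Their Fourier transforms satisfy $\hat p(\omega)=\omega^{2M}\hat\beta(\omega)^2\ge0$ and $\hat\chi\ge0$.

An *index* $\iota=(Q,y)$ consists of a dyadic cube $Q$, with side $\delta=\delta_\iota$ and lower corner $x_Q$, and one of the $1/\delta$ points $y=-1/2+i\delta$, $0\le i<1/\delta$. Define

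$$
\phi_\iota(a,b)\triangleq-\delta^{-1}\chi(b)\,p'\big((a+x_Q'b-y)/\delta\big).
$$

These functions are supported in $[-1,1]^k$. They are similar to the ridgelets of Candès (1999).

**Lemma A.1.** *For $H\in L^2([-1,1]^k)$, we have $\sum_\iota\delta_\iota\langle H,\phi_\iota\rangle^2\le C\|H\|_{L^2}^2$.*

*Proof.* Extend $H$ by zero and fix $\delta$. Let $F(x,y)$ be the inner product with $(x_Q,y)$ replaced by an arbitrary point of $\mathbb R^k$. Its Fourier transform in $y$ is

$$
-\widehat{p'}(-\delta\omega)\int\chi(b)\hat H(\omega,b)\exp(-i\omega x'b)\,db,
$$

where $\hat H$ is the transform in $a$. Plancherel's theorem in $x$ produces a factor $(2\pi/|\omega|)^{k-1}$. Each derivative of $F$ multiplies the integrand by a factor of modulus at most $|\omega|$. The Sobolev inequality on cubes of side $\delta$ therefore gives

$$
\delta\sum_{\iota:\,\delta_\iota=\delta}\langle H,\phi_\iota\rangle^2
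\le C\delta^{1-k}\sum_{|\alpha|\le k}\delta^{2|\alpha|}\|\partial^\alpha F\|_{L^2}^2
\le C\iint w(\delta\omega)|\hat H(\omega,b)|^2\,db\,d\omega,
$$

where $w(u)=|u|^{1-k}(1+|u|)^{2k}|\widehat{p'}(u)|^2$. Since $w(u)\le C\min(|u|,|u|^{-1})$, the sum of $w(\delta\omega)$ over dyadic $\delta$ is bounded uniformly in $\omega$. ∎

For cubes of the same side $\delta$, put $d(Q,Q')\triangleq\|x_Q-x_{Q'}\|_\infty/\delta$. Call $Q$ *dominant* if it is resolved and

$$
\mu(Q')\le(1+d(Q,Q'))^M\mu(Q)\quad\text{for all $Q'$ of the same side.}
$$

**Lemma A.2.** *Suppose that Assumptions 1–3 hold. There are $c,\rho_0>0$ such that the following holds for $\rho\le\rho_0$. Let $Q$ be dominant, let $\iota=(Q,y)$, and let $T=\langle S_1,\phi_\iota\rangle$, where $S_1$ is the first coordinate of $S$. Every symmetric random variable $G$ satisfies $\mathbb E|T-G|\ge c$. If also $\mu(Q)<2^k$, then $\mathbb E\min(1,|T-G|)\ge c$.*

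*Proof.* **Step 1 (representation).** The first instrument is one and $\int\phi_\iota\,da=0$. Integrating in $a$ gives $T=n(\mathbb E_n-\mathbb E)\psi$, where

$$
\psi=\Psi\Big(\frac{X-x_Q}\delta,\frac{e-y}\delta\Big),\qquad \Psi(x,u)\triangleq\int\chi(b)\,p(u-x'b)\,db.
$$

The Fourier transform of $\Psi(x,\cdot)$ is $\hat p(\omega)\hat\chi(\omega x)$. Since $\hat p(\omega)\le\omega^{2M}$ and both transforms decay rapidly, $|\Psi(x,u)|\le C(1+\|x\|_\infty)^{-2M-1}$. Moreover, $\Psi(x,u)=0$ unless $|u|\le(1+\|x\|_\infty)/4$. Thus $\psi$ is bounded and vanishes unless $|e|\le1$, and

$$
\int|\Psi(x,u)|\,du\le C(1+\|x\|_\infty)^{-2M}.\tag{5}
$$

The transform is nonnegative, analytic in $\omega$, and not identically zero. The integral $\int\Psi(x,u)^3du$ is a positive multiple of its threefold convolution at zero. It is therefore positive for every $x$. By continuity, it is at least $c$ for $\|x\|_\infty\le1$.

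**Step 2 (moments).** Write $\mu=\mu(Q)$. The conditional density of $(e-y)/\delta$ at $u$ is $\rho\delta f(\rho(y+\delta u)\mid X)$. By (5), dominance, and $M\ge k$,

$$
n\mathbb E|\psi|\le C\sum_{Q'}\mu(Q')(1+d(Q,Q'))^{-2M}\le C\mu.
$$

Replacing the density by $f(0\mid X)$ changes $n\mathbb E\psi^3$ by at most $C\rho\mu$. After this replacement, every value of $X$ contributes a nonnegative amount, and $Q$ contributes at least $c\mu$. Also $|\mathbb E\psi|\le C\mu/n\le C\rho$. Hence, for small $\rho_0$, the centered variable $\bar\psi=\psi-\mathbb E\psi$ satisfies

$$
n\mathbb E\bar\psi^2\le C\mu,\qquad c\mu\le n\mathbb E\bar\psi^3\le C\mu,\qquad n\mathbb E\bar\psi^4\le C\mu.
$$

**Step 3 (asymmetry).** For small $t>0$, Taylor's theorem gives

$$
\mathbb E\exp(itT)=\exp\Big(-\frac{t^2}2n\mathbb E\bar\psi^2-\frac{it^3}6n\mathbb E\bar\psi^3+O(t^4\mu)\Big).
$$

Take $t=c_1/\sqrt\mu$ for a sufficiently small constant $c_1\le1$. Since $\mu\ge1$, we obtain $|\mathbb E\sin(tT)|\ge c/\sqrt\mu$. By symmetry, $\mathbb E\sin(tG)=0$. Therefore $\mathbb E\min(2,t|T-G|)\ge c/\sqrt\mu$, which implies both claims. ∎

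### A.2 Proof of Theorem 1

Let $H(\vartheta)$ be the first coordinate of $\sqrt n(B_n-\mathbb Z)(\theta_0+\rho\vartheta)$. Each $\langle H,\phi_\iota\rangle$ has the form $T-G$ of Lemma A.2, with $G$ symmetric.

For a resolved cube $Q$, let $Q^*$ maximize $\mu(Q')(1+d(Q,Q'))^{-M}$ over cubes $Q'$ of the same side. Then $Q^*$ is resolved. It is dominant because

$$
1+d(Q,Q')\le(1+d(Q,Q^*))(1+d(Q^*,Q')).
$$

Moreover, $(1+d(Q,Q^*))^M\le\mu(Q^*)/\mu(Q)\le N$.

**Part (i).** Start from a resolved cube $Q$ and move to $Q^*$. If $\mu(Q^*)\ge2^k$, then $Q^*$ has a resolved child; repeat the procedure from that child. The procedure ends at a dominant cube with $\mu<2^k$, within distance $CN^{1/M}\ell(Q)$ of $Q$.

Each terminal cube is therefore reached from at most $CN^{(k-1)/M}$ cubes at each level. So the number $J$ of dominant cubes with $\mu<2^k$ satisfies

$$
J\ge\frac{c\Lambda}{N^{(k-1)/M}\log(2N)}\ge c\Lambda N^{-2\gamma},
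$$

provided that $M\ge k/\gamma$.

Let $R=\sum\delta_\iota\min(1,|\langle H,\phi_\iota\rangle|)^2$, where the sum is over the indices of these $J$ cubes. Then $0\le R\le J$, and $\mathbb ER\ge cJ$ by Lemma A.2. Thus $P(R\ge cJ/2)\ge c/2$. Finally, $R\le C\|H\|_{L^2}^2$ by Lemma A.1.

**Part (ii).** Take $M\ge k+\log_2A$. Let $x$ be a support point in a resolved cube $Q$ of side $\delta$, and put $v=N\delta P(\|X-x\|_\infty\le\delta)>0$. By doubling,

$$
\mu(Q')\le A(1+d(Q,Q'))^{\log_2A}\,v.
$$

Some cube with $d(Q,Q')\le1$ has $\mu(Q')\ge3^{1-k}v$. The definition of $Q^*$ now gives $d(Q,Q^*)\le C$. Hence there are at least $c\Lambda$ dominant cubes. By Lemma A.1, Jensen's inequality, and Lemma A.2,

$$
\mathbb E\|H\|_{L^2}\ge c\Big(\sum_\iota\delta_\iota\big(\mathbb E|\langle H,\phi_\iota\rangle|\big)^2\Big)^{1/2}\ge c\sqrt\Lambda.\qquad∎
$$

## B Upper bounds, proofs

We may assume that $n$ is large, since an independent coupling suffices for bounded $n$. For random vectors $U$ and $U'$, let

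$$
\mathcal W(U,U')\triangleq\inf_{\text{couplings}}\big(\mathbb E\|U-U'\|_\infty^2\big)^{1/2}.
$$

This distance satisfies the triangle inequality and is subadditive over independent sums. A coupling of finitely many functionals extends to a coupling of the sample and of $\mathbb B$, by drawing each from its conditional law.

For a finite measure $\nu$, let $\tilde\eta_\nu$ be a compensated Poisson process with intensity $\nu$, and let $\mathbb W_\nu$ be Gaussian white noise on $L^2(\nu)$. Let $F$ be a vector of at most $n^C$ functions, each with $L^2(\nu)$ norm at most $\sigma$ and supremum at most $\bar\sigma$. Bernstein's inequality and a union bound give

$$
\big(\mathbb E\|\tilde\eta_\nu(F)\|_\infty^2\big)^{1/2}+\big(\mathbb E\|\mathbb W_\nu(F)\|_\infty^2\big)^{1/2}\le C(\sigma\sqrt L+\bar\sigma L).\tag{6}
$$

With $\nu=nP$, the same bound holds for $n(\mathbb E_n-\mathbb E)F$ and its Gaussian counterpart.

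### B.1 Auxiliary lemmas

The first lemma bounds a transport distance by a velocity, as in Ledoux et al. (2015) and Bonis (2020).

**Lemma B.1.** *Let $H(\alpha)$, $0\le\alpha\le\pi/2$, be random vectors with weakly continuous laws. Suppose that*

$$
\frac d{d\alpha}\mathbb E\Phi(H(\alpha))=\mathbb E\,\nabla\Phi(H(\alpha))'T_\alpha
$$

*for all smooth compactly supported $\Phi$, where $T_\alpha$ is jointly measurable and $\mathbb E\|T_\alpha\|_\infty^2\le v^2$. Then $\mathcal W(H(0),H(\pi/2))\le\pi v/2$.*

*Proof.* The laws solve the continuity equation with the square integrable velocity field $\mathbb E[T_\alpha\mid H(\alpha)=\cdot\,]$. By the superposition principle (Ambrosio et al., 2008, Theorem 8.2.1), there is a random integral curve of this field whose value at each $\alpha$ has the law of $H(\alpha)$. Its endpoints form a coupling. Minkowski's and Jensen's inequalities bound their distance. ∎

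**Lemma B.2.** *Let $\nu$ be a measure on pairs $(e,z)\in\mathbb R\times\{z\in\mathbb R^k:\|z\|\le m\}$, with mass $|\nu|\le n$ and an atomless first marginal. Put $z_0=1$. Let $F$ be a vector of at most $n^C$ functions of the form $z_l1\{e\le y\}$, with $0\le l\le k$ and $y\le\infty$. Then*

$$
\mathcal W\big(\tilde\eta_\nu(F),\mathbb W_\nu(F)\big)\le CL^5.
$$

*Proof.* The proof proceeds in four steps.

**Step 1 (perturbation).** Add to $z$ an independent vector that is uniform on $[-1/n,1/n]^k$. By (6), this changes both processes by at most $C$ in root mean square. Let $\bar z=(1,z')'$ be the perturbed weight. For a small $c$ and every unit vector $u$,

$$
\nu\{|u'\bar z|\le cn^{-2}\}\le1/4.\tag{7}
$$

Indeed, if the last $k$ coordinates of $u$ are small, then $|u'\bar z|\ge1/2$. Otherwise $u'\bar z$ has a density of at most $Cn$ given the unperturbed weight.

**Step 2 (removing points of high leverage).** This step is a variational form of outlier removal (cf. Dunagan and Vempala, 2004). Let $K=C_1L^2$ for a large constant $C_1$, and suppose $|\nu|\ge K$. For each $j\ge0$ with $2^{-j}|\nu|\ge K$, partition the $e$-axis into $2^j$ intervals of equal $\nu$-mass. Choose these partitions $\mathcal P_j$ to be nested.

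For a measurable function $w$ with values in $[0,1]$, put $\Sigma_I(w)=\int_Iw\,\bar z\bar z'\,d\nu$. Choose $w$ to maximize

$$
\int w\,d\nu-\frac1K\sum_j\sum_{I\in\mathcal P_j}\nu(I)\log\det\big(\Sigma_I(w)+n^{-5}\mathrm{Id}\big).
$$

A maximizer exists by weak-star compactness. Each log-determinant is $O(L)$ in absolute value, and there are $O(L)$ levels. Comparison with $w=1$ shows that $\lambda\triangleq w\nu$ has mass at least $|\nu|/2$ if $C_1$ is large.

Shrinking $w$ on a measurable set cannot increase the objective. Therefore

$$
\bar z'\big(\Sigma_I(w)+n^{-5}\mathrm{Id}\big)^{-1}\bar z\le K/\nu(I)\le1\quad\text{$\lambda$-a.e. on }I.
$$

Since $z_0=1$, the left side is at least $1/(\lambda(I)+n^{-5})$. Thus $\lambda(I)$ is either zero or at least $1/2$. In the second case, (7) gives $\Sigma_I(w)\succeq cn^{-4}\mathrm{Id}$. We conclude that

$$
\bar z'\Sigma_I(w)^{-1}\bar z\le2K/\nu(I)\quad\text{$\lambda$-a.e. on }I.\tag{8}
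$$

**Step 3 (coupling with Gaussian smoothing).** Let $0<t\le1$. Let $\tilde\eta$, $\mathbb W$, and $\widetilde{\mathbb W}$ be an independent compensated Poisson process and two white noises, all with intensity $t\lambda$. We claim that

$$
\mathcal W\big(\tilde\eta(F)+\mathbb W(F),\ \widetilde{\mathbb W}(F)+\mathbb W(F)\big)\le CL^3.\tag{9}
$$

If $t|\nu|<KL$, this follows from (6). Otherwise let $J$ be the largest $j$ with $t2^{-j}|\nu|\ge KL$.

For $0\le j\le J$, let $\Pi_j$ be the orthogonal projection in $L^2(t\lambda)$ onto the functions that are linear in $\bar z$ on each interval of $\mathcal P_j$. Put $\Pi_{-1}=0$. Let $\kappa_j$ be the kernel of $\Pi_j$. For $x=(e,z)$ with $e\in I\in\mathcal P_j$, (8) gives

$$
\kappa_j(x,x)\le\frac{2K}{t\nu(I)}\le\frac2L,\qquad\text{and}\qquad \int_I\kappa_j(x,x)\,t\lambda(dx)\le k+1.\tag{10}
$$

A coordinate of $F$ is linear in $\bar z$ on every interval except the one containing its threshold. Hence each coordinate of $\Delta\triangleq(\Pi_j-\Pi_{j-1})F$ is supported on at most two intervals of $\mathcal P_j$. Its squared norm is at most $Ct\nu(I)$, so by (10) its supremum is at most $C\sqrt K$. Similarly, each coordinate of $F-\Pi_JF$ has norm at most $C\sqrt{KL}$ and supremum at most $C\sqrt K$.

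Define

$$
H_j\triangleq\tilde\eta(\Pi_jF)+\widetilde{\mathbb W}(F-\Pi_jF)+\mathbb W(F).
$$

By (6), $H_J$ is within distance $CL^2$ of the first vector in (9). The second vector is $H_{-1}$. It suffices to show that $\mathcal W(H_j,H_{j-1})\le CL^2$ for $0\le j\le J$.

Put $F_\alpha=\Pi_{j-1}F+\Delta\cos\alpha$, and interpolate between $H_j$ and $H_{j-1}$ by

$$
H(\alpha)=\tilde\eta(F_\alpha)+\widetilde{\mathbb W}(\Delta)\sin\alpha+\widetilde{\mathbb W}(F-\Pi_jF)+\mathbb W(F).
$$

Every coordinate of $\Delta$ is orthogonal to all coordinates of $\Pi_{j-1}F$ and $F-\Pi_jF$. Write $H=H(\alpha)$. The Mecke formula for $\tilde\eta$ and Gaussian integration by parts for $\widetilde{\mathbb W}$ give

$$
\frac d{d\alpha}\mathbb E\Phi(H)=-\sin\alpha\int\Delta(x)'\,\mathbb E\big[\nabla\Phi(H+F_\alpha(x))-\nabla\Phi(H)-\nabla^2\Phi(H)F_\alpha(x)\big]\,t\lambda(dx).
$$

Now $F_\alpha(x)=\langle F,\xi_x\rangle$, where

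$$
\xi_x=\kappa_{j-1}(x,\cdot)+(\kappa_j-\kappa_{j-1})(x,\cdot)\cos\alpha,\qquad\|\xi_x\|^2\le\kappa_j(x,x).
$$

Adding $F_\alpha(x)$ to $H$ is therefore a Cameron–Martin shift of $\mathbb W$ by $\xi_x$. The identity in Lemma B.1 follows, with

$$
T_\alpha=-\sin\alpha\int\Delta(x)R_x\,t\lambda(dx),\qquad R_x=\exp\big(\mathbb W(\xi_x)-\|\xi_x\|^2/2\big)-1-\mathbb W(\xi_x).
$$

The Hermite expansion, Gaussian hypercontractivity, and $L\|\xi_x\|^2\le2$ imply

$$
\big(\mathbb E|R_x|^L\big)^{1/L}\le\sum_{r\ge2}\frac{(L\|\xi_x\|^2)^{r/2}}{\sqrt{r!}}\le CL\,\kappa_j(x,x).
$$

By Minkowski's inequality and (10), each coordinate of $T_\alpha$ has $L$-th moment norm at most $C\sqrt KL$. There are at most $n^C$ coordinates, so $(\mathbb E\|T_\alpha\|_\infty^2)^{1/2}\le CL^2$. Lemma B.1 proves (9).

**Step 4 (removing the smoothing).** Let $U_t=\tilde\eta_{(1-t)\lambda}(F)+\mathbb W_{t\lambda}(F)$, with independent terms. Adding $\tilde\eta_{(1-2t)\lambda}(F)$ to both vectors in (9) gives $\mathcal W(U_t,U_{2t})\le CL^3$ for $t\le1/2$. By (6), $\mathcal W(U_0,U_t)\le CL$ for $t\le1/n$. Summing over dyadic $t$ gives $\mathcal W(U_0,U_1)\le CL^4$.

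Repeat Steps 2–4 for $\nu-\lambda$, which also satisfies (7). After $O(L)$ rounds the remaining mass is below $K$, and (6) applies to it. Subadditivity completes the proof. ∎

The last lemma is a form of Tusnády's inequality that is uniform in the success probability.

**Lemma B.3.** *Let $g$ be standard normal, and let $T$ be its quantile transform to the binomial law with parameters $(r,p)$. With $\sigma^2=rp(1-p)$,*

$$
|T-rp-\sigma g|\le1+4g^2.
$$

*Proof.* Assume $\sigma>0$. For $x\in[0,r]$, put

$$
v(x)=\operatorname{sgn}(x-rp)\Big(2x\log\frac x{rp}+2(r-x)\log\frac{r-x}{r-rp}\Big)^{1/2}.
$$

The inequalities of Zubkov and Serov (2013) give $P(g\le v(x))\le P(T\le x)\le P(g\le v(x+1))$ for $x=0,\dots,r-1$. Let $x\in[0,r]$ minimize $|v(x)-g|$, and write $v=v(x)$ and $u=x-rp$. Then $|T-x|\le1$ and $|v|\le|g|$.

The second derivative of $v^2/2$ at $y$ is the reciprocal of $y(1-y/r)$. Between $rp$ and $x$, the latter is within $|u|$ of $\sigma^2$. Taylor's formula gives $|u^2-\sigma^2v^2|\le|u|v^2$, so $|u-\sigma v|\le v^2$. This settles the case $v=g$.

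Otherwise $x$ is an endpoint and $\sigma^2\le|u|$. Then $|u|\le2g^2$ and $\sigma\le\sqrt2|g|$, and the claim follows. ∎

### B.2 Proof of Theorem 2

**Step 1 (discretization).** Restrict $\vartheta$ to a grid of mesh $1/n$. Within distance $1/n$ of a grid point $(a,b)$, only observations with $|e-a-X'b|\le k/n$ can change their contribution. Their expected number is at most $C$, and the expected maximum of this number over the grid is at most $CL$. The Gaussian counterpart of $S$ has increments of variance at most $Cn\|\vartheta-\vartheta'\|$. By Dudley's entropy bound, its expected discretization error is at most $C\sqrt L$. It thus suffices to couple on the grid.

**Step 2 (rounding the regressors).** Let $h^*_\vartheta$ be $h_\vartheta$ with $X'b$ replaced by $x_Q'b$ when $X\in Q\in\mathcal Q$. The instruments are unchanged. By (3),

$$
n\mathbb E\|h_\vartheta-h_\vartheta^*\|^2\le C\sum_{Q\in\mathcal Q}\mu(Q)\le C\Lambda.
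$$

By (6), replacing $h$ by $h^*$ costs at most $C(\sqrt{\Lambda L}+L)$ in both processes. From now on, $h^*$ denotes the vector of all coordinates at all grid points. Let $\Gamma$ be a centered Gaussian vector with the covariance of $h^*$.

**Step 3 (Poisson sample size).** Consider a Poisson process with intensity $rP$, where $r\le n$. Its restrictions to the events $\{X\in Q\}$, $Q\in\mathcal Q$, are independent. Apply Lemma B.2 to each of them independently, including the constant function in $F$. The resulting errors $E_Q$ for the vector $(h^*,1)$ are independent and have mean zero. Nemirovski's inequality (Dümbgen et al., 2010), in dimension at most $n^C$, gives

$$
\mathbb E\Big\|\sum_QE_Q\Big\|_\infty^2\le CL\sum_Q\mathbb E\|E_Q\|_\infty^2\le C\Lambda L^{11}.
$$

The sum of $h^*-\mathbb Eh^*$ over the Poisson sample equals $\tilde\eta(h^*)-\tilde\eta(1)\mathbb Eh^*$. It can therefore be coupled with $\sqrt r\,\Gamma$ with expected error at most $C\sqrt\Lambda L^{11/2}$.

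**Step 4 (fixed sample size).** For an integer $r\le n$, let $d_r$ be the smallest expected maximum-norm distance between a sum of $r$ independent copies of $h^*-\mathbb Eh^*$ and $\sqrt r\,\Gamma$. Let $R$ be Poisson with mean $r/2$. Couple the sum of the first $R$ terms with $\sqrt{r/2}\,\Gamma_1$ by Step 3.

Conditionally on this, if $r/4\le R\le r$, couple the sum of the remaining terms with $\sqrt{r-R}\,\Gamma_2$ at cost $d_{r-R}$. Otherwise draw $\Gamma_2$ independently. In both cases $\Gamma_2$ is conditionally distributed as $\Gamma$. Hence $\sqrt{r/2}\,(\Gamma_1+\Gamma_2)$ has the law of $\sqrt r\,\Gamma$.

We have $\mathbb E|\sqrt{(r-R)_+}-\sqrt{r/2}|\le1$ and $\mathbb E\|\Gamma\|_\infty^2\le CL$. The event $R\notin[r/4,r]$ has probability at most $2\exp(-cr)$, so by the Cauchy–Schwarz inequality it contributes at most $C\sqrt L$. Therefore

$$
d_r\le C\sqrt\Lambda L^{11/2}+\max_{r'\le3r/4}d_{r'},\qquad d_0=0.
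$$

This yields $d_n\le C\sqrt\Lambda L^{13/2}$. Dividing by $\sqrt n$ completes the proof. ∎

### B.3 Proof of Theorem 3

**Step 1 (partition).** All $h_\vartheta$ vanish on $\{|e|>k\}$. Split off this set, and split its complement according to $V$. Consider boxes $Q\times I\times\{v\}$ in the space of $(X,e,V)$, where $I$ is a dyadic subinterval of $[-k,k]$ of length $2k\ell(Q)$. Whenever $Q$ is resolved, divide the box into its $2^k$ children by successive binary splits. After discarding null cells, we obtain a binary tree of depth $O(L)$.

Fix $\vartheta$. For each $Q$ and $v$ there are $1/\ell(Q)$ boxes, each with expected count at most $C\mu(Q)$. At most four of them meet one of the hyperplanes $e=a+x'b$ and $e=0$. On the others, $h_\vartheta$ varies by at most $C\ell(Q)$, by Assumption 4.

Let $h_\vartheta^\circ$ be the conditional mean of $h_\vartheta$ given the leaf. For an internal node $u$, let $\beta_u$ be the difference between the conditional means of $h_\vartheta$ on its left and right children. The preceding paragraph and (3) give

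$$
n\mathbb E\|h_\vartheta-h^\circ_\vartheta\|^2\le C\Lambda,\qquad\sum_u\|\beta_u\|^2\le C\Lambda,\qquad\max_u\|\beta_u\|\le C.\tag{11}
$$

**Step 2 (coupling).** Let $n_u$ be the count of node $u$, let $\bar n_u$ be its mean, and let $p_u$ be the conditional probability of its left child. Take independent standard normal variables $g_u$. Working down from the root, generate the count $T_u$ of the left child as the quantile transform of $g_u$ to the binomial law with parameters $(n_u,p_u)$. Then

$$
n(\mathbb E_n-\mathbb E)h^\circ_\vartheta=\sum_u\beta_u(T_u-n_up_u).
$$

The Gaussian process $\sum_u\beta_u\sqrt{\bar n_up_u(1-p_u)}\,g_u$ has the same covariance. The difference between the two is $\sum_u\beta_u(R_u+R_u')$, where

$$
R_u=T_u-n_up_u-\sqrt{n_up_u(1-p_u)}\,g_u,\qquad R_u'=(\sqrt{n_u}-\sqrt{\bar n_u})\sqrt{p_u(1-p_u)}\,g_u.
$$

Both are martingale differences when the nodes are ordered by depth. Lemma B.3 gives $|R_u|\le1+4g_u^2$, and $\mathbb E(\sqrt{n_u}-\sqrt{\bar n_u})^2\le1$. Orthogonality and (11) prove the first bound.

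**Step 3 (uniform bound).** Fix a large $A$ and a coordinate of $\beta_u$. By the martingale Bernstein inequality, $|\sum\beta_uR_u|\le C(\sqrt{\Lambda L}+L)$ with probability at least $1-n^{-A}$.

A Poisson variable $T$ satisfies $P(|\sqrt T-\sqrt{\mathbb ET}|>x)\le2\exp(-x^2)$. Nodes of equal depth are disjoint, so their counts are independent under Poisson sampling. Conditioning on the sample size $n$ multiplies probabilities by at most $C\sqrt n$. Apply Bernstein's inequality at each depth and sum over depths. This gives

$$
\sum_u\beta_u^2(\sqrt{n_u}-\sqrt{\bar n_u})^2\le C(\Lambda+L^2)
$$

with probability at least $1-n^{-A}$. The variables $R_u'$ are conditionally Gaussian, so the exponential martingale inequality yields $|\sum\beta_uR_u'|\le C\sqrt{L(\Lambda+L^2)}$ with probability at least $1-2n^{-A}$.

Take a union bound over the grid in Step 1 of Appendix B.2. For large $A$, the exceptional event contributes at most $C$ to the expected maximum, by Step 2 and the Cauchy–Schwarz inequality. The residuals $h_\vartheta-h_\vartheta^\circ$ are controlled by (6) and (11). This proves the second bound. ∎

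## C Hölder continuity, proof of Proposition 1

Let $\Omega(r)$ be the supremum of $\|B_n(\theta)-B_n(\theta')\|$ over $\theta,\theta'\in\theta_0+[-2,2]^k$ with $\|\theta-\theta'\|\le r$. The functions defining these increments form a bounded class of VC type with variances at most $Cr$.

Let $r_0=L/n$. For $r_0\le r\le1$, the maximal inequality of Chernozhukov et al. (2014, Corollary 5.1) gives

$$
\mathbb E\Omega(r)\le C\big(\varpi(r)+(1+\log(1/r))/\sqrt n\big)\le C\varpi(r).
$$

By Bousquet's (2002) inequality, $\Omega(r)\le2\mathbb E\Omega(r)+C(\sqrt{rx}+x/\sqrt n)$ with probability at least $1-\exp(-x)$. Take $x=u(1+\log(1/r))$ with $u\ge1$, and sum over dyadic $r$. The variable

$$
\Xi\triangleq\sup_{r_0\le r\le1}\Omega(r)/\varpi(r)
$$

then satisfies $P(\Xi>Cu)\le2\exp(-u)$. Hence $\mathbb E\Xi\le C$.

Let $\mathbb Z_n$ be the convolution of $B_n$ with a fixed smooth density, rescaled to have support in the ball of radius $r_0$. This process has mean zero, and

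$$
\|B_n-\mathbb Z_n\|_{\infty,1}\le\Omega(r_0)\le C\,\Xi L/\sqrt n.
$$

Its increments over a distance $r\in[r_0,1]$ are at most $\Xi\varpi(r)$. Its gradient is bounded by $C\Omega(r_0)/r_0$. Its increments over a distance $r<r_0$ are therefore at most $C\,\Xi\,r\varpi(r_0)/r_0\le C\,\Xi\varpi(r)$. ∎
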